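\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.15in,8.25in]{geometry}
\usepackage{mdframed}
\mdfsetup{skipabove=\topskip,skipbelow=\topskip,nobreak=true}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfN}{\mathsf{N}}
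\newcommand{\ve}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}

\begin{document}

\title{\bf An elementary convergence proof of the iterative support \\ shrinking algorithm for $\ell_{p}$-$\ell_{q}$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short, self-contained proof of the theorem of Liu, Zhao and Wu that their inexact support shrinking algorithm converges to a stationary point of the $\ell_p$-$\ell_q$ objective function. One argument covers all real exponents $0<p<1\leq q<\infty$. It does not invoke the Kurdyka-\L ojasiewicz inequality, o-minimal structures, nonconvex subdifferential calculus or an abstract convergence theorem. Instead, the length of the iteration sequence is bounded by counting. Beyond calculus and basic convex analysis, only the theorems of Sard and B\'ezout are quoted.

\medskip
\noindent\textbf{Keywords.} non-Lipschitz optimization, support shrinking, global convergence, finite length, Sard's theorem

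\medskip
\noindent\textbf{Mathematics subject classification (2010).} 90C26, 90C30, 65K05, 49M05

\section{Introduction}
\label{sec:intro}

A standard way to recover a sparse signal from noisy measurements $\bfy\approx\bfA\bfx$, where $\bfA\in\bbR^{\sfM\times\sfN}$, is to solve the $\ell_p$-$\ell_q$ problem
\begin{equation}\label{eq:prob}
  \min_{\bfx\in\bbR^{\sfN}}\calE(\bfx):=\|\bfx\|_p^p+\frac{1}{q\alpha}\|\bfA\bfx-\bfy\|_q^q,
  \qquad 0<p<1\leq q<\infty,\quad \alpha>0.
\end{equation}
The first term promotes sparsity, and $q$ is chosen to match the noise. Liu, Zhao and Wu~\cite{LZW} introduced for~\eqref{eq:prob} an inexact iterative support shrinking algorithm with proximal linearization (InISSAPL). Their main theorem says that the whole sequence of iterates converges to a stationary point. It is easy to see that the squared step lengths are summable. The difficulty is to stop the iterates from drifting forever with ever smaller steps. Three classes of earlier work bear on this difficulty.

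The first class consists of elementary analyses of reweighted methods with a smooth fidelity term. They show that cluster points are stationary~\cite{Lu,WZW1}. Convergence of the whole sequence follows under a further assumption, such as a nonsingular reduced Hessian~\cite[Theorem 2.7]{WZW1}.

The second class relies on the Kurdyka-\L ojasiewicz (KL) property, and contains every proof of the full theorem that we know of. In~\cite{LZW}, a sufficient decrease condition and a relative error condition are verified, separately for $q>1$ and $q=1$. The KL property of $\calE$ is then quoted, and the abstract convergence theorem of Attouch, Bolte and Svaiter~\cite[Theorem 2.9]{ABS} is applied. The extension to group sparsity~\cite{XFW} and later analyses of related methods~\cite{WZW2,BLY} follow the same plan; a condensed form of the abstract argument is in~\cite{LT}. The hard part of these proofs is the quoted property. For general real exponents, it is obtained from an o-minimality theorem such as Wilkie's~\cite{Wilkie}, Kurdyka's inequality~\cite{Kurdyka} and its nonsmooth extension~\cite{BDLS}. Restricting $\calE$ to the final support makes it analytic when $q=2$, but not for general $q$, because residuals may vanish.

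The third class is geometric. D'Acunto and Kurdyka~\cite{DK1,DK2} bound the length of a gradient trajectory of a smooth function by the length of a \emph{talweg}, a curve through the points of least slope on the level sets. They measure the talweg by counting its intersections with hyperplanes, and obtain explicit bounds for polynomials and quasipolynomials. Discrete trajectories of polynomials are among the topics of~\cite{KurdykaLect}, and the relation between talwegs and the KL property is studied in~\cite{BDLM}.

In this paper, we prove the theorem of~\cite{LZW} at full strength by the third approach. We show that the least slope $\psi(e)$ of $\calE$ on the level set $\{\calE=e\}$ has two properties: its sublevel sets consist of boundedly many intervals, and $1/\psi$ is integrable. Each step of the algorithm is then paid for either by a piece of the integral or by one of the intervals. The gain is that the whole chain of results~\cite{Wilkie,Kurdyka,BDLS,ABS} is replaced by one lemma and one proposition, both proved here in full. The case distinction on $q$ and the nonconvex sum rules disappear as well.

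Several ingredients are borrowed. Lemma~\ref{lem:count} and its method of proof are due to Khovanskii~\cite{Khovanskii}; see also~\cite{LN}. Its proof is brief because we need no explicit bound. Proposition~\ref{prop:psi}(ii), an integrated relative of the KL inequality, adapts the argument of~\cite{DK1,DK2} to the nonsmooth function $\calE$. Proposition~\ref{prop:slope}(ii) is an elementary case of the projection formula of~\cite{BDLS}, and the sublevel sets of $\psi$ are Yomdin's sets of near-critical values~\cite{Yomdin}. Lemma~\ref{lem:iter} condenses the estimates of~\cite{LZW}. What we add is the treatment of all nonsmooth terms through one lower semicontinuous slope, and the sorting of steps in the proof of Theorem~\ref{thm:main}, which needs no desingularizing function.

Section~\ref{sec:pre} fixes the notation and lists the tools. Section~\ref{sec:algo} proves the two properties of $\psi$ and recalls the algorithm. Convergence is proved in section~\ref{sec:conv}, and section~\ref{sec:concl} sums up. The appendix contains the proof of Lemma~\ref{lem:count}.

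\section{Some notations and preliminaries}
\label{sec:pre}

Let $J=\{1,\dots,\sfN\}$ and let $\|\cdot\|$ be the Euclidean norm. For $S\subseteq J$, we write $\bbR^S$ for the subspace of vectors whose support lies in $S$. With $\phi(t)=t^p$ and the convex function $H(\bfx)=\frac1{q\alpha}\|\bfA\bfx-\bfy\|_q^q$, we have
\[
  \calE(\bfx)=\sum_{j\in J}\phi(|x_j|)+H(\bfx).
\]
This function is continuous and coercive. As in~\cite{LZW}, a point $\bfx^*$ is \emph{stationary} if $0$ belongs to the limiting subdifferential $\partial\calE(\bfx^*)$. By definition~\cite[Definition 8.3]{RW}, this is the case whenever
\begin{equation}\label{eq:stat}
  \calE(\bfx^*+\bfh)\geq\calE(\bfx^*)+o(\|\bfh\|)\quad\text{as }\bfh\to0.
\end{equation}

Let $r_1,\dots,r_m$ be the $m=\sfN+\sfM$ affine functions $x_j$ and $(\bfA\bfx-\bfy)_i$, so that $\calE$ is a linear combination of powers $|r_i|^{\gamma_i}$ with $\gamma_i\in\{p,q\}$. Prescribing the value $\sgn(r_i)\in\{-1,0,1\}$ for every $i$ partitions $\bbR^{\sfN}$ into finitely many nonempty sets, which we call \emph{cells}. A cell $\sigma$ is an open subset of an affine subspace with direction space
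\[
  T_\sigma=\{\bfh:\langle\nabla r_i,\bfh\rangle=0\text{ for all $i$ such that $r_i=0$ on $\sigma$}\},
\]
and the restriction of $\calE$ to $\sigma$ is smooth, that is, $C^\infty$. Let $P_\sigma$ be the orthogonal projection onto $T_\sigma$, and $\nabla_\sigma$ the gradient along $\sigma$ (zero if $\sigma$ is a point). We define the \emph{slope} of $\calE$ by
\[
  s(\bfx)=\|\nabla_\sigma\calE(\bfx)\|,\quad\text{where $\sigma$ is the cell containing $\bfx$}.
\]

\begin{proposition}\label{prop:slope}
The slope satisfies the following.
\begin{enumerate}
\item It is lower semicontinuous on $\bbR^{\sfN}$.
\item For every $\bfw\in\partial H(\bfx)$, we have $s(\bfx)\leq\|\bfg(\bfx,\bfw)\|$, where
\[
  \bfg(\bfx,\bfw):=\big(\sgn(x_j)\phi'(|x_j|)+w_j\big)_{j\in\supp(\bfx)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bfx\in\sigma$. Choose $\bfh\in T_\sigma$ with $\|\bfh\|\leq1$ such that the directional derivative $D_{\bfh}\calE(\bfx)$ equals $s(\bfx)$. Each term $|r_i|^{\gamma_i}$ is either smooth near $\bfx$ or constant in the direction $\bfh$. Hence $D_{\bfh}\calE$ and $D_{\bfh}H$ exist and are continuous near $\bfx$.

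(i) If $\bfx'\in\sigma'$ is close to $\bfx$, every $r_i$ that vanishes at $\bfx'$ also vanishes at $\bfx$. Thus $\bfh\in T_{\sigma'}$ and $s(\bfx')\geq D_{\bfh}\calE(\bfx')$, which tends to $s(\bfx)$ as $\bfx'\to\bfx$.

(ii) Since $H(\bfx+t\bfh)\geq H(\bfx)+t\langle\bfw,\bfh\rangle$ for all real $t$, we have $D_{\bfh}H(\bfx)=\langle\bfw,\bfh\rangle$. As $\supp(\bfh)\subseteq\supp(\bfx)$, this gives $s(\bfx)=\langle\bfg(\bfx,\bfw),\bfh\rangle\leq\|\bfg(\bfx,\bfw)\|$.
\end{proof}

We take the following textbook facts for granted.
\begin{itemize}
\item \emph{Convex analysis}~\cite[Sections 23 and 24]{Rock}. Subdifferentials of finite convex functions obey the sum rule and the affine chain rule, are bounded on bounded sets, and have closed graphs.
\item \emph{Sard's theorem}~\cite{Milnor}. Almost every point of the target of a smooth map is a regular value.
\item \emph{B\'ezout's theorem}~\cite[Section 11.5]{BCR}. A system of $n$ polynomial equations of degree at most $d$ in $n$ real unknowns has at most $d^n$ nondegenerate solutions, that is, solutions with nonzero Jacobian determinant.
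\item \emph{Change of variables.} If $f$ is smooth and $\rho\geq0$ is continuous on a smooth curve $\Gamma$ (a one-dimensional manifold, not necessarily connected), then
\begin{equation}\label{eq:cov}
  \int_\Gamma\rho\,|\rd f|=\int_{\bbR}\ \sum_{\xi\in\Gamma:\,f(\xi)=t}\rho(\xi)\ \rd t.
\end{equation}
This is the substitution rule on each arc of $\{\rd f\neq0\}$; the rest of $\Gamma$ has a null image by Sard's theorem.
\end{itemize}
In the appendix we deduce the next lemma from the theorems of Sard and B\'ezout.

\begin{lemma}\label{lem:count}
Fix a cell $\sigma$, a degree $d$, and finitely many powers $|r_i|^\gamma$ with $\gamma\in\bbR$ and $r_i\neq0$ on $\sigma$. Consider a finite system of polynomial equations of degree at most $d$ in $\bfx$, $\lambda$ and these powers. The number of connected components of its solution set in $\sigma\times\bbR$ has a finite bound that does not depend on the coefficients of the system.
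\end{lemma}

The lemma applies to equations involving $s^2$, $\nabla_\sigma\calE$ and $\nabla_\sigma(s^2)$, because on $\sigma$ these are polynomials in the powers $|r_i|^{\gamma_i-1}$ and $|r_i|^{\gamma_i-2}$ of the nonvanishing $r_i$.

\section{Motivation and the algorithm}
\label{sec:algo}

Fix a starting point $\bfx^{(0)}$. Put $\Lambda=[\min\calE,\calE(\bfx^{(0)})]$, and choose $R$ such that $\|\bfx\|<R$ whenever $\calE(\bfx)\in\Lambda$. For $e\in\Lambda$, the level set $\{\calE=e\}$ is nonempty and compact, so Proposition~\ref{prop:slope}(i) allows us to define
\[
  \psi(e)=\min\{s(\bfx):\calE(\bfx)=e\}.
\]
A path of steepest descent travels a distance of at most $\rd e/\psi(e)$ while losing the height $\rd e$. This motivates part (ii) of the following proposition. Part (i) is needed because an algorithm, unlike a path, jumps over levels.

\begin{proposition}\label{prop:psi}
The function $\psi$ has two properties.
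\begin{enumerate}
\item There is an integer $\nu$ such that, for every $\delta>0$, the set $V_\delta=\{e\in\Lambda:\psi(e)\leq\delta\}$ is a union of at most $\nu$ intervals, some of which may be points.
\item $\displaystyle\int_\Lambda\frac{\rd e}{\psi(e)}<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:count}, the sets $\{(\bfx,\lambda)\in\sigma\times\bbR:s(\bfx)^2+\lambda^2=\delta^2\}$, taken over all cells $\sigma$, have at most $\nu$ components in total, with $\nu$ independent of $\delta$. The function $\calE(\bfx)$ maps each component onto an interval, and $V_\delta$ is the part of $\Lambda$ covered by these intervals. In particular, $\psi$ is measurable.

(ii) For $\bfa\in\bbR^{\sfN}$ and each cell $\sigma$, let
\[
  \Gamma_\sigma=\big\{(\bfx,\lambda)\in\sigma\times\bbR:\ \nabla_\sigma(s^2)(\bfx)-\lambda\nabla_\sigma\calE(\bfx)=P_\sigma\bfa\big\}.
\]
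The left side of this equation is a smooth map $\sigma\times\bbR\to T_\sigma$. By Sard's theorem, for almost every $\bfa$ the point $P_\sigma\bfa$ is a regular value of it for every $\sigma$. Fix such an $\bfa$; then each $\Gamma_\sigma$ is a smooth curve, possibly empty. Let $\Gamma$ be the open part of their disjoint union on which $\|\bfx\|<R$ and $s(\bfx)>0$.

We first bound the length of $\Gamma$ in the variable $\bfx$. For almost every $t$, the sets $\Gamma_\sigma\cap\{x_j=t\}$ are discrete by Sard's theorem. By Lemma~\ref{lem:count}, they then have at most $\nu'$ points in total, with $\nu'$ independent of $\bfa$, $j$ and $t$. Along $\Gamma$ we have $|\rd\calE|\leq s\sum_j|\rd x_j|$, so~\eqref{eq:cov} with $f=x_j$ gives
\begin{equation}\label{eq:length}
  \int_\Gamma\frac{|\rd\calE|}{s}\leq\sum_{j\in J}\int_\Gamma|\rd x_j|\leq2R\sfN\nu'.
\end{equation}

Next we show that $\Gamma$ meets almost every level at a point of nearly least slope. Sard's theorem for the restrictions $\calE|_\sigma$ shows that $\psi(e)>0$ for almost every $e\in\Lambda$. For such an $e$, let $\bfx$ minimize the lower semicontinuous function $s^2-\langle\bfa,\cdot\rangle$ on $\{\calE=e\}$, and let $\sigma$ be its cell. Since $\nabla_\sigma\calE(\bfx)\neq0$, the Lagrange multiplier rule on $\sigma$ yields a $\lambda$ with $(\bfx,\lambda)\in\Gamma$. Comparing $\bfx$ with a point at which $\psi(e)$ is attained, we get $s(\bfx)^2\leq\psi(e)^2+2R\|\bfa\|$. Now~\eqref{eq:cov} with $f=\calE$ and $\rho=1/s$, together with~\eqref{eq:length}, gives
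\[
  \int_\Lambda\frac{\rd e}{\sqrt{\psi(e)^2+2R\|\bfa\|}}\leq\int_\Gamma\frac{|\rd\calE|}{s}\leq2R\sfN\nu'.
\]
Let $\bfa\to0$ through admissible values and apply Fatou's lemma.
\end{proof}

We now recall the algorithm of~\cite{LZW}. Our only change is notational: a vector indexed by $S$ is identified with its extension by zero.

\begin{mdframed}[frametitle={InISSAPL~\cite{LZW}},frametitlerule=true]
\noindent{\bf Initialization:} Take any $\bfx^{(0)}\in\bbR^{\sfN}$, $\beta>0$ and $\ve\in[0,1)$.

\noindent{\bf Iteration:} For $k=0,1,\ldots$
\begin{enumerate}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\item With $S^{(k)}=\supp(\bfx^{(k)})$, define on $\bbR^{S^{(k)}}$ the convex function
\[
  \hat\calE^{(k)}(\bfz)=\sum_{j\in S^{(k)}}\phi'(|x_j^{(k)}|)\,|z_j|+H(\bfz)+\frac\beta2\|\bfz-\bfx^{(k)}\|^2.
\]
\item Choose $\bfx^{(k+1)},\bfu^{(k+1)}\in\bbR^{S^{(k)}}$ such that
\begin{equation}\label{eq:inexact}
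  \bfu^{(k+1)}\in\partial\hat\calE^{(k)}(\bfx^{(k+1)}),\qquad
  \|\bfu^{(k+1)}\|\leq\frac\beta2\ve\|\bfx^{(k+1)}-\bfx^{(k)}\|.
\end{equation}
\end{enumerate}
\end{mdframed}

The choice $\ve=0$ gives the exact method, called ISSAPL in~\cite{LZW}.

\section{Convergence analysis}
\label{sec:conv}

Let $\{\bfx^{(k)}\}$ be any sequence generated by InISSAPL, and write
\[
  e_k=\calE(\bfx^{(k)}),\qquad d_k=\|\bfx^{(k+1)}-\bfx^{(k)}\|,\qquad\kappa=\frac\beta2(1-\ve)>0.
\]
One lemma collects all that we need about the iteration, including the lower bound of~\cite{LZW} for the nonzero entries.

\begin{lemma}\label{lem:iter}
The iterates satisfy the following.
\begin{enumerate}
\item For all $k$, we have $e_k-e_{k+1}\geq\kappa d_k^2$. In particular, $e_k\in\Lambda$ and $\|\bfx^{(k)}\|<R$.
\item There are an index $\sfK$, a set $S\subseteq J$ and constants $b,c>0$ such that, for all $k\geq\sfK$, we have $S^{(k)}=S$, $|x_j^{(k)}|\geq c$ for $j\in S$, and
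\begin{equation}\label{eq:relerr}
  \psi(e_{k+1})\leq\|\bfg(\bfx^{(k+1)},\bfw^{(k+1)})\|\leq b\,d_k
  \quad\text{for some }\bfw^{(k+1)}\in\partial H(\bfx^{(k+1)}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The concavity of $\phi$ and~\eqref{eq:inexact} give
\[
  e_{k+1}-e_k+\frac\beta2d_k^2
  \leq\hat\calE^{(k)}(\bfx^{(k+1)})-\hat\calE^{(k)}(\bfx^{(k)})
  \leq\langle\bfu^{(k+1)},\bfx^{(k+1)}-\bfx^{(k)}\rangle\leq\frac\beta2\ve d_k^2.
\]

(ii) The finite sets $S^{(k)}$ are nested, so they equal some $S$ from some index $\sfK$ on. For $k\geq\sfK$, the inclusion in~\eqref{eq:inexact} provides $\bfw^{(k+1)}\in\partial H(\bfx^{(k+1)})$ such that
\begin{equation}\label{eq:opt}
  \sgn(x_j^{(k+1)})\phi'(|x_j^{(k)}|)+w_j^{(k+1)}=u_j^{(k+1)}-\beta(x_j^{(k+1)}-x_j^{(k)}),\qquad j\in S.
\end{equation}
The vector on the right has norm at most $2\beta d_k$. By (i), both $d_k$ and $\bfw^{(k+1)}$ are bounded. Hence $\phi'(|x_j^{(k)}|)=p|x_j^{(k)}|^{p-1}$ is bounded, which gives $c$. On $[c,\infty)$, the function $\phi'$ is Lipschitz with constant $|\phi''(c)|$. Replacing $\phi'(|x_j^{(k)}|)$ by $\phi'(|x_j^{(k+1)}|)$ in~\eqref{eq:opt} therefore gives the second inequality of~\eqref{eq:relerr}, with $b=2\beta+|\phi''(c)|$. The first follows from $\psi(e_{k+1})\leq s(\bfx^{(k+1)})$ and Proposition~\ref{prop:slope}(ii).
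\end{proof}

We can now prove the main theorem of~\cite{LZW}.

\begin{theorem}\label{thm:main}
Let $0<p<1\leq q<\infty$, $\alpha,\beta>0$ and $0\leq\ve<1$, and let $\bfA$, $\bfy$ and $\bfx^{(0)}$ be arbitrary. Every sequence $\{\bfx^{(k)}\}$ generated by {\rm InISSAPL} satisfies $\sum_k\|\bfx^{(k+1)}-\bfx^{(k)}\|<\infty$ and converges to a stationary point of $\calE$.
\end{theorem}

\begin{proof}
Consider the steps $k\geq\sfK$ with $d_k>0$. Let $\delta_k$ be the number of the form $2^i$, $i\in\mathbb{Z}$, with $bd_k\leq\delta_k<2bd_k$. By~\eqref{eq:relerr}, $e_{k+1}\in V_{\delta_k}$. We sort these steps into two kinds.

A step is of the first kind if $[e_{k+1},e_k]\subseteq V_{\delta_k}$. In this case, Lemma~\ref{lem:iter}(i) gives
\[
  \int_{e_{k+1}}^{e_k}\frac{\rd e}{\psi(e)}\geq\frac{\kappa d_k^2}{\delta_k}\geq\frac{\kappa}{2b}\,d_k,
\]
and the intervals of integration for different $k$ do not overlap.

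For any other step, one of the at most $\nu$ intervals that form $V_{\delta_k}$ contains $e_{k+1}$ but not $e_k$. A monotone sequence enters a given interval at most once. Hence each power of two occurs as $\delta_k$ for at most $\nu$ steps of this second kind. Since $d_k\leq\delta_k/b$ and $\delta_k<4bR$, the two kinds together give
\[
  \sum_{k\geq\sfK}d_k\leq\frac{2b}{\kappa}\int_\Lambda\frac{\rd e}{\psi(e)}+\frac\nu b\sum_{i:\,2^i<4bR}2^i
  \leq\frac{2b}{\kappa}\int_\Lambda\frac{\rd e}{\psi(e)}+8\nu R.
\]
This is finite by Proposition~\ref{prop:psi}, so $\bfx^{(k)}$ converges to a point $\bfx^*$.

It remains to check stationarity. By Lemma~\ref{lem:iter}(ii), $\supp(\bfx^*)=S$. Let $\bfw$ be a cluster point of the bounded sequence $\{\bfw^{(k)}\}$. Then $\bfw\in\partial H(\bfx^*)$, and $\bfg(\bfx^*,\bfw)=0$ by~\eqref{eq:relerr}. The subgradient inequality for $H$ gives
\[
  \calE(\bfx^*+\bfh)-\calE(\bfx^*)\geq
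  \sum_{j\in S}\big(\phi(|x_j^*+h_j|)-\phi(|x_j^*|)+w_jh_j\big)+\sum_{j\notin S}\big(|h_j|^p+w_jh_j\big).
\]
The first sum is $o(\|\bfh\|)$ because $\bfg(\bfx^*,\bfw)=0$. The second is nonnegative for small $\bfh$ because $p<1$. Thus~\eqref{eq:stat} holds.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We reproved the global convergence of InISSAPL for the full range of parameters, using textbook tools only. The algorithm enters through Lemma~\ref{lem:iter} alone. The geometry of the objective function enters through two properties of the one-variable function $\psi$, and both come from the same count of connected components. Sorting the steps into two kinds turns these properties into a bound on the total length of the iteration.

\section{Appendix}
\label{sec:app}

We prove Lemma~\ref{lem:count} by Khovanskii's method~\cite{Khovanskii} of removing one exponential at a time.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
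Say that a finite system $f(\xi)=0$, $\xi\in\bbR^n$, has \emph{type} $(n,d,l)$ if there are linear forms $L_1,\dots,L_l$ such that every entry of $f$ is a polynomial of degree at most $d$ in $\xi,\exp L_1(\xi),\dots,\exp L_l(\xi)$. Partial derivatives of such entries have the same form. We claim that the following hold for all $n$, $d$ and $l$, with bounds depending only on the type.
\begin{itemize}
\item[$(\mathrm{Z}_l)$] A system of $n$ equations of type $(n,d,l)$ has boundedly many nondegenerate solutions.
\item[$(\mathrm{C}_l)$] The solution set of a system of type $(n,d,l)$ has boundedly many components.
\end{itemize}
The lemma follows from $(\mathrm{C}_l)$. Indeed, let $\omega_i\in\{-1,0,1\}$ be the sign of $r_i$ on $\sigma$. Add unknowns $\tau_i$ and equations $r_i(\bfx)=\omega_i\exp\tau_i$ for $1\leq i\leq m$, and replace each power $|r_i|^\gamma$ by $\exp(\gamma\tau_i)$. The new system has a fixed type, and its solution set projects onto the set in the lemma. A projection cannot increase the number of components.

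Statement $(\mathrm{Z}_0)$ is B\'ezout's theorem, so two implications prove the claim.

\smallskip
\emph{$(\mathrm{Z}_l)$ implies $(\mathrm{C}_l)$.}
Suppose that $\{f=0\}$ has at least $\mu$ components, where $\mu$ is a positive integer. Choose $B$ such that $\mu$ of them meet the ball $\|\xi\|\leq B$, and put
\[
  G(\xi,t)=\|f(\xi)\|^2+(\|\xi\|^2+t^2-B^2)^2.
\]
The zero set of $G$ is compact. It projects onto $\{f=0,\ \|\xi\|\leq B\}$, so it has at least $\mu$ components. By repeatedly splitting a disconnected piece, we partition it into $\mu$ nonempty compact sets. Enclose these in disjoint bounded open sets $U_1,\dots,U_\mu$. The function $G$ has a zero in each $U_i$ and is positive on its boundary. So for all small $\bfa\in\bbR^{n+1}$, the function $G-\langle\bfa,\cdot\rangle$ has a local minimizer in each $U_i$. By Sard's theorem, we may take $\bfa$ to be a regular value of $\nabla G$. The system $\nabla G=\bfa$, of type $(n+1,2d+4,l)$, then has at least $\mu$ nondegenerate solutions. Hence $(\mathrm{Z}_l)$ bounds $\mu$.

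\smallskip
\emph{$(\mathrm{C}_{l-1})$ implies $(\mathrm{Z}_l)$.}
Replace $\exp L_l(\xi)$ in $f$ by a new unknown $t$, which gives a map $F:\bbR^{n+1}\to\bbR^n$. For $t>0$, put $\theta(\xi,t)=\log t-L_l(\xi)$ and
\[
  \Delta=t\det D(F,\theta)=\det\big(D_\xi F+t\,(\partial_tF)(\nabla L_l)^T\big).
\]
By the last expression, $\Delta$ is a polynomial of bounded degree in $\xi$, $t$ and the first $l-1$ exponentials, and $\Delta=\det Df$ where $\theta=0$. Thus the nondegenerate solutions of $f=0$ correspond to the zeros of $\theta$ on
\[
  X=\{(\xi,t):F=0,\ t>0,\ \Delta\neq0\}.
\]
Since $\Delta\neq0$ on $X$, this set is a smooth curve on which $\theta$ has no critical point. By Rolle's theorem, $\theta$ has at most one zero on each component of $X$. Finally, $X$ is the projection of the solution set of $F=0$, $t\Delta^2v^2=1$, where $v$ is one more unknown. Hence $(\mathrm{C}_{l-1})$ bounds the number of its components.
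\end{proof}

\end{document}
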